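# Sparsest Dictionaries for Contour Images Consist of Single Wave Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionaries learned from whitened images under sparseness constraints have localized, oriented, band-pass atoms. Approximation theory shows that such atoms suffice to code edges sparsely, but not that the learning objective forces them. This paper proves that it does, at high resolution, for an isotropic model of images with random curved contours that includes Mumford's elastica. Atoms may be arbitrary functions, and inference is unrestricted. Under explicit constraints on the two norms in Hoyer's sparseness measure, every nearly optimal dictionary spends almost all of its activity on atoms that are close to single wave packets. This holds for all but $O(\log^2k)$ of the overcompleteness ratios $2,4,\dots,2^k$. Under a size-normalized elastic-net penalty, almost all atoms are close to single wave packets for every sufficiently large ratio. The packets obey $\text{width}\approx\text{length}^{1+H}$, where $H$ is the Hurst exponent of the contour direction. Both results follow from a splitting theorem, which converts the distance of the atoms from wave packets into a gain in sparseness.

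## 1 Introduction

Olshausen and Field (1996) optimized a linear generative model for sparse coding of whitened natural images. The resulting atoms were localized, oriented and band-pass, like the receptive fields of simple cells in the visual cortex. The finding is very stable. Independent Component Analysis reproduces it (Bell and Sejnowski 1997), and Thom, Rapp and Palm (2015) obtained atoms well fitted by Gabor functions over a wide range of explicitly prescribed sparseness degrees.

This agreement suggests that the shape of the atoms is determined by the optimization problem. We prove that it is for a standard model of edges.

### 1.1 Dictionary Learning and the Shape of Atoms

A *dictionary* $W$ is a finite list of unit vectors $w_1,\dots,w_n\in L^2(\mathbb R^2)$, its *atoms*. A random image $x$ is approximated by $Wh=\sum_ih_iw_i$, where the *code* $h\in\mathbb R^n$ depends on the image.

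Two obstacles make it hard to deduce the shape of the atoms from optimality. First, optimal rates of approximation cannot imply localization. If distant atoms are paired and each pair $w,w'$ is replaced by $(w\pm w')/\sqrt2$, then no atom is localized any more, yet $\|h\|_1$ grows by a factor of at most $\sqrt2$. An argument must therefore be sensitive to the constant in the optimal cost, which is unknown. Second, atoms interact. A part of an atom that resembles nothing in the image may still serve to cancel the errors of other atoms.

### 1.2 Explicit and Implicit Sparseness Constraints

Hoyer (2004) measures sparseness by $\sigma(h)=(\sqrt n-\|h\|_1/\|h\|_2)/(\sqrt n-1)$. Thom et al. (2015) enforce it *explicitly* by prescribing both norms. On the concatenation of many independent code words, the measure converges to
$$\sigma=1-\frac{\mathbb E\|h\|_1}{\sqrt{n\,\mathbb E\|h\|_2^2}}.$$
We use these averaged norms. In the explicit problem, we bound the Euclidean norm and the reproduction error and minimize the Manhattan norm. In the *implicit* problem, both norms are penalized, as in the elastic net (Zou and Hastie 2005).

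Neither $\mathbb E\|h\|_1$ nor $n\,\mathbb E\|h\|_2^2$ changes when every atom is duplicated and every coefficient is halved. Hoyer's normalization thus allows dictionaries of different sizes to be compared, and this is the starting point of our argument.

### 1.3 Contributions of this Paper and Related Work

We show that a dictionary whose active atoms are far from single wave packets can be cut into one with a markedly sparser code and almost the same error. We deduce that nearly optimal dictionaries of prescribed size consist essentially of single wave packets, under explicit constraints (Theorem 4) and under implicit ones (Theorem 5). No orthogonality, incoherence or convolutional structure is assumed. To our knowledge, this is the first derivation of the three properties observed by Olshausen and Field from the optimality of a generative dictionary with interacting atoms.

The closest earlier work is in harmonic analysis. Donoho (2001) determined the best approximation exponents for images with curved edges, and Donoho and Flesia (2001) asked whether such results explain the learned atoms. Curvelets essentially attain these exponents (Candès and Donoho 2004), as do their variants for rougher edges (Grohs et al. 2016), which have the aspect ratio found here. These are sufficiency results. Another line of work studies localization through the learning dynamics of single neurons, supported by simulations of networks (Brito and Gerstner 2016; Ingrosso and Goldt 2022; Lufkin et al. 2024). Dorrell (2026) studies how optimality constrains sparse dictionaries for general data.

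Several of our tools are known. Dictionary learning becomes convex when the number of atoms is free (Bach et al. 2008), and atoms can be subsampled by Maurey's method (Pisier 1981). We use a directional transform in the manner of Smith (1998) and the moment argument of Khas'minskii (1959). The distinction between concentrated, split and diffuse functions comes from concentration-compactness (Lions 1984), and the final averaging step follows the proof of the Banach–Saks theorem.

Section 2 introduces the model and states the splitting theorem. Section 3 applies it to optimal dictionaries, and Section 4 discusses the scope of the results. The proofs for Section 2 are given in the appendix.

## 2 Splitting Atoms into Wave Packets

### 2.1 Random Contour Images

Fix $H\in(0,1)$ and a number $N$ of contours. Write $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=e(\theta+\pi/2)$. For $j\le N$ and $t\in[0,1]$, let
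$$\theta_j(t)=\theta_j(0)+\int_0^t(t-s)^{H-1/2}\,\mathrm dY_j(s),\qquad \gamma_j(t)=\gamma_j(0)+\int_0^te(\theta_j(s))\,\mathrm ds.$$
Here $Y_j$ is a Brownian motion, $\theta_j(0)$ is a uniform angle, and $\gamma_j(0)$ is uniform in the centered disc of unit area. All of these are independent. The case $H=1/2$ is the elastica model of Mumford (1994).

Each contour has a measurable random contrast $c_j(t)\in[-1,1]$. It may depend on all the contours, so occluded parts can be given contrast zero. For an integer resolution parameter $m$, put
$$\ell=1/m,\qquad\omega=\ell^H,\qquad\delta=\ell\omega,\qquad d=\delta^{-2}.$$
The length $\delta$ acts as the pixel size and $d$ as the number of pixels. Over a length $\ell$, a contour turns by about $\omega$ and leaves its tangent by about $\delta$.

Let $\psi\neq0$ be a smooth, non-negative radial function supported in the unit disc. The image is
$$x(z)=\frac1{\delta\sqrt{\ell\delta}}\sum_{j=1}^N\int_0^1c_j(t)\Big\langle e^\perp(\theta_j(t)),\,(\nabla\psi)\Big(\frac{z-\gamma_j(t)}\delta\Big)\Big\rangle\,\mathrm dt.$$
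Up to a factor, this is the response of the center-surround filter $(\Delta\psi)(\cdot/\delta)$ to a luminance that jumps by $c_j$ across the contours and is harmonic elsewhere (compare Elder 1999). The filter takes the place of whitening.

For random elements of a Hilbert space, write $\langle f,f'\rangle_*=\mathbb E\langle f,f'\rangle/m$, with norm $\|\cdot\|_*$. The appendix shows that $\|x\|_*$ is bounded. We assume $D_{\max}:=\liminf_m\|x\|_*^2>0$, which holds for example for one contour of unit contrast.

The contours, contrasts and $\psi$ stay fixed as $m$ grows. Constants, and the threshold implicit in "large $m$", may depend on the parameters fixed so far. They never depend on $m$, the dictionary or the code.

### 2.2 Costs and Wave Packets

A *pair* $(W,h)$ consists of a dictionary and a square-integrable random code. Its error, activity, energy and load are
$$D=\|x-Wh\|_*^2,\qquad L=\frac{\mathbb E\|h\|_1}m,\qquad U=\frac{\mathbb E\|h\|_2^2}m,\qquad Q=\frac nd\,U.$$
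The activity of atom $i$ is $L_i=\mathbb E|h_i|/m$, and Hoyer's measure is $\sigma=1-\sqrt{m/d}\,L/\sqrt Q$. We allow codes to depend on the contours themselves. This gives no advantage, because replacing $h$ by $\mathbb E[h\mid x]$ increases none of the costs.

A profile $\Phi\in L^2(\mathbb R^2)$ is placed at $g=(z,\theta)$ by the isometry
$$\Phi^g(y)=\frac1{\sqrt{\ell\delta}}\,\Phi\Big(\frac{\langle y-z,e(\theta)\rangle}\ell,\ \frac{\langle y-z,e^\perp(\theta)\rangle}\delta\Big).$$

**Definition 1.** The set $\mathcal P_R$ of *wave packets* consists of all $\Phi^g$ such that
$$|\Phi(u)|\le R(1+|u|)^{-10}\quad\text{and}\quad\operatorname{supp}\hat\Phi\subseteq\{|\xi_1|\le R,\ 1/R\le|\xi_2|\le R\}.$$

For fixed $R$, a wave packet is *localized* around one rectangle of length $\ell$ and width $\ell^{1+H}$. It is *band-pass*, with frequencies comparable to $1/\delta$. It is *oriented*, with angular bandwidth $O(\omega)\to0$. Plane waves, center-surround functions, long ridges and functions with two distant lobes are all excluded.

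The next result shows that the costs are correctly scaled, and that activity decreases only slowly as the load grows.

**Proposition 2.** *For large $m$, the following holds.*

*(a) For every $\varepsilon>0$ there is a $K$ such that some pair has $D\le\varepsilon$, $L\le\varepsilon$ and $Q\le K$.*

*(b) Let $q=\lceil3+4/H\rceil$ and $c_0>0$. There is a $c>0$ such that every pair with $D\le\|x\|_*^2-c_0$ satisfies $L^{1-2/q}Q^{1/q}\ge c$ and $L\ge c/\log(2+Q)$.*

### 2.3 Improvement by Splitting

Our central result applies to arbitrary pairs with bounded costs.

**Splitting Theorem.** *For all $K\ge1$ and $\varepsilon>0$ there is an $R$ such that the following holds for large $m$. Let $(W,h)$ have $n$ atoms and $L,Q\le K$. Let $I$ be a possibly empty set of indices with $\sum_{i\in I}L_i\le1/R$. Then there is a pair whose costs satisfy*
$$\sqrt{D'}\le\sqrt D+\varepsilon,\qquad Q'\le\Big(1-\frac{|I|}n\Big)Q+\varepsilon,\qquad L'\le L-\frac14\sum_{i=1}^nL_i\operatorname{dist}(w_i,\mathcal P_R)^2.$$

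The reason is as follows. An atom that is not a wave packet has distant lobes or a diffuse part. A random contour through one lobe rarely meets a distant second lobe, and it rarely follows a diffuse pattern for long. We therefore cut each atom into pieces and activate only the piece that the contours meet. After normalization, a piece of norm $t<1$ needs only $t$ times the original coefficient.

The discarded pieces may have been cancelling errors elsewhere. Because of this, one round of cutting preserves the reproduction only when tested against one given function. Averaging many rounds at increasing scales restores the error bound in norm.

## 3 Optimal Sparseness-Constrained Dictionaries

Splitting increases the number of atoms. We first show how to return to a prescribed number and then treat the two learning problems.

### 3.1 Changing the Number of Atoms

**Lemma 3.**

*(a) Let $v_i$ be finitely many vectors with random coefficients $a_i$. There is a pair with $Wh=\sum_ia_iv_i$ and $L=\sum_i\|v_i\|\,\mathbb E|a_i|/m$, whose load exceeds $\big(\sum_i\|v_i\|^2\big)\mathbb E\|a\|_2^2/(dm)$ by arbitrarily little.*

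*(b) Two pairs can be mixed with weights $1-t$ and $t$ so that $\sqrt D$, $L$ and $Q$ are at most the corresponding convex combinations, up to an arbitrarily small excess in $Q$.*

*(c) For every pair with $L>0$ and every $n'$, there is a pair with $n'$ atoms and*
$$\sqrt{D'}\le\sqrt D+\sqrt{8Qd/n'},\qquad U'\le8Qd/n',\qquad L'\le(1+3/\sqrt{n'})L.$$

*(d) For every pair, every $n'$ and all $\alpha,\beta>0$, there is a pair with $n'$ atoms and $D'+\alpha L'+\beta Q'\le D+\alpha L+\beta Q+Qd/n'$.*

*Proof.* (a) Replace each $v_i\ne0$ by $n_i=\lceil M\|v_i\|^2\rceil$ copies of $v_i/\|v_i\|$, each with coefficient $a_i\|v_i\|/n_i$. Then $\|h\|_2^2\le\|a\|_2^2/M$. Let $M\to\infty$.

(b) Multiply the $n$ atoms of the first pair by $\sqrt{(1-t)/n}$ and its code by $\sqrt{(1-t)n}$. Treat the second pair likewise with weight $t$, and apply (a) to the union.

(c) Draw $n'$ atoms independently with probabilities $\pi_i=(1/n+L_i/L)/2$, and give atom $i$ the coefficient $h_i/(n'\pi_i)$. The reproduction is unbiased. Both $U'$ and $\|W'h'-Wh\|_*^2$ have mean at most $2Qd/n'$, while $L'$ has mean $L$ and variance at most $2L^2/n'$. By the inequalities of Markov and Chebyshev, the claim fails with probability at most $1/4+1/4+2/9<1$.

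(d) Sample with $\pi_i=1/n$. The means of $L'$ and $Q'$ are $L$ and $Q$, and the mean of $D'$ is at most $D+Qd/n'$. ∎

### 3.2 Explicit Constraints

Fix an error level $D_0\in(0,D_{\max})$ and an energy bound $U_0>0$. The explicit problem is
$$\text{minimize }L\text{ over all pairs with }n\text{ atoms such that }D\le D_0\text{ and }U\le U_0.\tag1$$

**Theorem 4.** *There is a constant $C$ with the following property. For every $\varepsilon\in(0,1)$ and $k\ge2$ there is an $R$ such that, for large $m$, all but at most $C\varepsilon^{-3}\log^2k$ indices $j\in\{1,\dots,k\}$ satisfy the following. Problem (1) with $n=\lceil2^jd\rceil$ is feasible, and every feasible pair within a factor $1+\varepsilon^3/16$ of the infimum obeys*
$$\sum_{i:\ \operatorname{dist}(w_i,\mathcal P_R)>\varepsilon}L_i\ \le\ \varepsilon L.$$

*Proof.* Let $\lambda(j)$ be the infimum for $n=\lceil2^jd\rceil$. It is non-increasing, since unused atoms can be added.

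Proposition 2(a) provides a reference pair with $D\le D_0/4$, $L\le1$ and bounded load. By Lemma 3(c), there is a constant $j_0$ such that (1) is feasible with $\lambda(j)\le2$ for $j\ge j_0$. Feasible pairs have $Q\le2^{j+1}U_0$, so Proposition 2(b) gives $\lambda(j)\ge c/k$ for $j\le2k$. We may assume that $k$ exceeds a large constant times $\varepsilon^{-3}$, since otherwise the claim is void for large $C$.

Take $R$ from the Splitting Theorem with $K=4+2^{k+1}U_0$ and accuracy $k^{-2}\sqrt{D_0}/4$. Suppose that some pair violates the claim at an index $j\in[j_0,k]$. Splitting with $I=\emptyset$ lowers its activity by at least $\varepsilon^3L/4$. Mix the result with the reference pair, giving the latter weight $k^{-2}$. This yields
$$\sqrt{D'}\le\Big(1-\frac1{4k^2}\Big)\sqrt{D_0},\qquad Q'\le C2^j,\qquad L'\le\Big(1-\frac{3\varepsilon^3}{16}\Big)\lambda(j)+\frac1{k^2}.$$

Now apply Lemma 3(c) with $n'=\lceil2^{j+u}d\rceil$, where $u=\lceil5\log_2k\rceil$. Since $8Q'd/n'\le Ck^{-5}$, the sampled pair is feasible. As $\lambda(j)\ge c/k$, we obtain
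$$\lambda(j+u)\le(1-\varepsilon^3/8)\,\lambda(j).$$

If $b$ indices in $[j_0,k]$ violate the claim, then at least $b/u$ of them are at mutual distance at least $u$. Hence $c/k\le2(1-\varepsilon^3/8)^{b/u}$, and so $b\le8u\varepsilon^{-3}\log(2k/c)$. ∎

### 3.3 Implicit Constraints

When the quadratic penalty follows Hoyer's normalization, no large ratio is exceptional, and atoms can be counted without weights. For $\alpha,\beta>0$, consider
$$\min_W\ \frac1m\,\mathbb E\min_h\Big(\|x-Wh\|^2+\alpha\|h\|_1+\beta\,\frac nd\,\|h\|_2^2\Big).\tag2$$

**Theorem 5.** *For all $\alpha,\beta,\varepsilon>0$ there are $R$, $\kappa$ and $\eta>0$ such that the following holds for large $m$ and every $n\ge\kappa d$. If a dictionary with $n$ atoms is within $\eta$ of the infimum in (2), then all but at most $\varepsilon n$ of its atoms lie within distance $\varepsilon$ of $\mathcal P_R$.*

*Proof.* Let $F=D+\alpha L+\beta Q$, and let $F^*$ be its infimum over pairs of all sizes. By Lemma 3(d), the infimum in (2) is at most $F^*+Cd/n$. Taking $\kappa=C/\eta$, it suffices to consider pairs with $F\le F^*+2\eta$.

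Take a pair from Proposition 2(a) with $D+\alpha L\le D_{\max}/4$ and multiply its code by $t\in(0,1)$. This shows
$$F^*\le(1-t)\|x\|_*^2+tD_{\max}/4+Ct^2.$$
Thus $F^*\le\|x\|_*^2-c_0$ for some $c_0>0$. For $\eta\le c_0/4$, our pair therefore has $D\le\|x\|_*^2-c_0/2$ and bounded $L$ and $Q$. Proposition 2(b) then gives $Q\ge c$.

Let $R(\varepsilon')$ be the constant of the Splitting Theorem at accuracy $\varepsilon'\le1$. Since the new pair costs at least $F^*$, every set $I$ of total activity at most $1/R(\varepsilon')$ satisfies
$$\beta c\,\frac{|I|}n+\frac\alpha4\sum_iL_i\operatorname{dist}(w_i,\mathcal P_{R(\varepsilon')})^2\le2\eta+C\varepsilon'.\tag3$$

First choose $\varepsilon_1$ and $\eta$ with $2\eta+C\varepsilon_1\le\beta c\varepsilon$. By (3), every set of activity at most $1/R(\varepsilon_1)$ has at most $\varepsilon n$ elements. Next choose $\varepsilon_2$, and decrease $\eta$, so that $2\eta+C\varepsilon_2\le\alpha\varepsilon^2/(4R(\varepsilon_1))$. By (3) with $I=\emptyset$, the atoms farther than $\varepsilon$ from $\mathcal P_{R(\varepsilon_2)}$ form such a set. ∎

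## 4 Conclusions

For random contour images, localized, oriented, band-pass atoms are a consequence of sparseness. The conclusion applies to the output of any learning algorithm that comes close to the optimum. The aspect ratio of the atoms is set by the contours, and for elastica it is $\text{width}\approx\text{length}^{3/2}$.

The results have limits. They are asymptotic in the resolution, and the constant $R$ produced by the proof is very large. They do not determine the profile within $\mathcal P_R$, so neither a Gaussian envelope nor the phase distributions measured by Thom et al. (2015) are derived. Sparseness is constrained on average over the images, and nothing is claimed about the convergence of a particular learning rule. Twice differentiable contours, small overcompleteness and the possible exceptional ratios in Theorem 4 remain open.

## Appendix: Technical Details and Proofs for Section 2

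Throughout, $m$ is large and $p=m/d$.

### Geometry of Poses

A *pose* is a point $g=(z,\theta)$ of $X=\mathbb R^2\times(\mathbb R/\pi\mathbb Z)$. We give $X$ the measure $d$ times Lebesgue measure, and take $\theta\in[0,\pi)$ when forming $\Phi^g$. For $R\ge1$, define the box
$$B_R(g)=\{(z',\theta'):\ |\langle z'-z,e(\theta)\rangle|\le R\ell,\ |\langle z'-z,e^\perp(\theta)\rangle|\le R\delta,\ |\theta'-\theta|\le R\omega\}.$$
Its measure is at most $8R^3$. Since $\delta=\ell\omega$, the relation $g'\in B_R(g)$ implies $g\in B_{2R^2}(g')$ and $B_R(g')\subseteq B_{3R^2}(g)$. We use this freely to enclose intersecting boxes in a box whose radius does not depend on $m$.

An *$A$-tiling* cuts $\mathbb R/\pi\mathbb Z$ into $\lceil\pi/(A\omega)\rceil$ equal arcs. Over each arc, it cuts the plane into a grid of $A\ell\times A^2\delta$ rectangles aligned with the middle direction of the arc. Every cell lies in $B_{2A^2}(g)$ for each of its points $g$.

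Let $A\ge8R$. In the frame of an arc that it meets, a box $B_R(g)$ has spatial extent at most $4R\ell\times4RA\delta$. It therefore meets at most eight cells. If the arcs and grids are shifted uniformly at random, it lies in a single cell except with probability $CR/A$, where $C$ is absolute.

Fix one $1$-tiling and call its cells *tiles*. Their measure lies between $1/2$ and $1$.

### Visits of the Contours

The increments of $\theta_j$ are Gaussian with variance at most $C|t-s|^{2H}$. By Kolmogorov's criterion, the oscillation of $\theta_j$ on an interval of length $u$ has mean at most $Cu^H$, and its Hölder seminorm of exponent $H/2$ has all moments.

Let $T\le1$ be the largest number such that every $\theta_j$ oscillates by at most $1/2$ on every interval of length $T$. Then $\mathbb ET^{-1}<\infty$. On each such interval,
$$|\gamma_j(t)-\gamma_j(s)|\ge|t-s|/2.\tag4$$

Draw the contours one after another and record position and direction at the times $0,\ell,\dots,1-\ell$. This gives poses $g_1,\dots,g_{Nm}$, recorded at times $t_k$. Let $\mathcal F_k$ be the history of the contours up to $g_k$.

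Fix $\tau\in(0,1]$ and let $\Omega=\{T\ge\tau\}$. Call $g_k$ *live* if the directions drawn up to $g_k$ oscillate by at most $1/2$ on every interval of length at most $\tau$. This event belongs to $\mathcal F_k$, and on $\Omega$ all poses are live.

**Lemma 6.** *Let $R\ge1$ and $g\in X$.*

*(a) $\mathbb P(g_k\in B_R(g))\le C/d$, even conditionally on all Brownian motions and all other contours.*

*(b) A disc of radius $R\ell$ contains the positions of at most $CR$ live poses, with $C$ independent of $R$.*

*(c) Given $\mathcal F_k$, the expected number of live poses $g_j\in B_R(g)$ with $k+J\le j<k+2J$ is at most $CJ^{-1-H}$ for all $J\ge1$.*

*(d) For every $\varepsilon>0$ there is a $\rho$ such that, whenever $g'\notin B_\rho(g)$, the probability that both $B_R(g)$ and $B_R(g')$ contain live poses is at most $\varepsilon p$.*

*Proof.* (a) Given the Brownian motion, the map from the initial position and direction to those at time $t_k$ preserves Lebesgue measure.

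(b) Apply (4) on the at most $N\lceil1/\tau\rceil$ intervals of length $\tau$ that cover the live parts.

(c) We may assume $J\le Nm$. By (a), later contours contribute at most $CJ/d\le CJ^{-1-H}$.

On the current contour, consider a window $[t_0+S,t_0+2S]$ with $t_0\ge t_k$ and $2S\le\tau$. The variable $\zeta=(Y(t_0+S)-Y(t_0))/\sqrt S$ is standard normal. Condition on the past up to $t_0$, the Brownian bridge on $[t_0,t_0+S]$ and all later increments, which are independent of $\zeta$. For $t\ge t_0$ we then have $\theta(t)=\theta^\circ(t)+\zeta\vartheta(t)$, where $\theta^\circ$ is fixed and
$$\vartheta(t)=S^{-1/2}\int_{t_0}^{\min(t,\,t_0+S)}(t-s)^{H-1/2}\,\mathrm ds\ge0,\qquad\int_{t_0}^{t_0+S}\vartheta=cS^{1+H}.$$

For $t$ in the window, call $(\zeta,t)$ admissible if $|\theta(s)-\theta(t_0)|\le1/2$ on $[t_0,t]$. Live poses are admissible, and for fixed $t$ the admissible $\zeta$ form an interval. Given admissible $(\zeta,t)$ and $(\zeta',t')$ with $t\le t'$, first change $\zeta$ to $\zeta'$ and then $t$ to $t'$. The position moves by
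$$(\zeta'-\zeta)\,u+(t'-t)\,v.$$
Here $u$ is an average of vectors $\int_{t_0}^t\vartheta\,e^\perp(\theta)$, and $v$ is an average of vectors $e(\theta)$. All angles involved are within $1/2$ of $\theta(t_0)$. Hence $|v|\ge1/2$, and the lines through $u$ and $v$ meet at an angle of at least $\pi/2-1$.

Suppose that both poses lie in $B_R(g)$. Then the displacement is at most $4R\ell$, so $|t'-t|\le C\ell$. Thus at most $C$ recording times can produce a visit, over all values of $\zeta$.

If moreover $t=t'$, consider the component of the displacement normal to the direction of $g$, which is at most $2R\delta$. All angles involved are within $1+R\omega$ of that direction, so the normal component of $u$ is at least $cS^{1+H}$. Hence $|\zeta'-\zeta|\le C\delta S^{-1-H}$.

The expected number of visits in the window is therefore at most $C\delta S^{-1-H}$. If $2J\ell\le\tau$, take $t_0=t_k$ and $S=J\ell$, which gives $CJ^{-1-H}$. Otherwise, cover the time range by $O(1/\tau)$ windows with $S=\tau/2$. This gives $C\delta\le CJ^{-1-H}$.

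(d) By symmetry, consider $g_k\in B_R(g)$ and $g_j\in B_R(g')$ with $j\ge k$. By (a) and (c), the case $j\ge k+J$ has probability at most $CpJ^{-1-H}$. Fix $J$ so that this is at most $\varepsilon p/6$.

The case that $g_k$ is within $J$ steps of the end of its contour has probability at most $CJ/d=o(p)$. By (a), the case that the direction oscillates by more than $M\omega$ on $[t_k,t_k+J\ell]$ has probability at most $CpJ^H/M$. This is at most $\varepsilon p/6$ for large $M$. In the remaining case $g_j\in B_{JM}(g_k)$, which is impossible for large $\rho$. ∎

### Local Structure of the Image

By (4), the contours spend time at most $C\delta/T$ within distance $\delta$ of any point. Applying the Cauchy–Schwarz inequality in $t$ and integrating in $z$ gives
$$\|x\|^2\le\frac{Cm}T\sum_j\int_0^1c_j(t)^2\,\mathrm dt.\tag5$$
In particular, $\|x\|_*$ is bounded. Fix one point in each tile, and let $\bar g_k$ be this point for the tile containing $g_k$.

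**Lemma 7.** *For every $\varepsilon>0$ and integer $A\ge1$, there are a $\tau$ and a finite set $\mathcal G\subset C_c^\infty(\mathbb R^2)$ such that*
$$\Big\|x-\sum_k\Phi_k^{\bar g_k}\Big\|_*\le\varepsilon$$
*for suitable random $\Phi_k\in\mathcal G\cup\{0\}$. At most $Nm/A$ of them are nonzero, all vanish outside $\Omega$, and $\|\Phi_k\|\le C\sqrt A$ with $C$ depending only on $\psi$.*

*Proof.* The image is linear in the contrasts, so (5) controls the effect of changing them. First set them to zero outside $\Omega$, with $\tau$ small. Next cut each contour into pieces of length $A\ell$, drop the incomplete last piece, and replace the contrast by its mean on each piece. These means converge to the contrast in $L^2$ as $m\to\infty$. Finally, drop the pieces on which the direction oscillates by more than $M\omega$, with $M$ large. Together these steps change $x$ by at most $\varepsilon/2$ in $\|\cdot\|_*$.

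A remaining piece that starts at $g_k$ and has contrast $c$ contributes $\Phi^{\bar g_k}$, where
$$\Phi(u)=\frac c\omega\int_0^A\Big\langle\nu(s),\,\nabla\psi\Big(\frac{u_1-y_1(s)}\omega,\ u_2-y_2(s)\Big)\Big\rangle\,\mathrm ds.$$
Here $y(s)$ is the piece in the rescaled coordinates of $\bar g_k$, and $\nu(s)$ is its unit normal in the frame of $\bar g_k$. We have $|y(0)|\le3$ and $|y_2'|\le M+1$. Moreover, $y_1'\to\pm1$ and $\nu\to\pm(0,1)$ uniformly. Thus $\Phi$ is bounded by a constant depending only on $\psi$, and its support has area at most $CA$ and lies in a fixed bounded set.

By the Arzelà–Ascoli theorem and bounded convergence, every sequence of such profiles with $m\to\infty$ has a subsequence converging in $L^2$. The limit has the form $\pm c\,\Psi'(u_2-b(u_1))$ for $u_1$ in an interval of length $A$, and vanishes elsewhere. Here $\Psi(v)=\int\psi(u,v)\,\mathrm du$, and $b$ is uniformly bounded and $(M+1)$-Lipschitz. These limits lie in a compact set.

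For every $\varepsilon'>0$ and large $m$, all profiles are therefore within $\varepsilon'$ of a finite set $\mathcal G\subset C_c^\infty$. Its elements can be taken with norm at most $C\sqrt A$ and with supports in a bounded set independent of $\varepsilon'$. By Lemma 6(b), the placed approximation errors have bounded overlap. Their sum has norm at most $C\varepsilon'\sqrt m$. ∎

For one contour of unit contrast, the event $T=1$ has positive probability, and on it the pieces overlap only at their ends. The form of the limits then gives $D_{\max}>0$.

### Lifting to the Space of Poses

Let $0\le a\le1$ be a smooth function that equals one on $[1/R_0,R_0]$ and is supported in $[1/(2R_0),2R_0]$. Let $\chi\in C_c^\infty(-1,1)$ be even with $\int\chi^2=1$. With $\hat f(\xi)=\int f(u)e^{-i\langle\xi,u\rangle}\,\mathrm du$, define a real, even window $\Theta$ and a transform $V\colon L^2(\mathbb R^2)\to L^2(X)$ by
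$$\hat\Theta(\xi)=a\big(|(\omega\xi_1,\xi_2)|\big)\,\chi\big(\omega^{-1}\arctan(\omega\xi_1/\xi_2)\big),\qquad Vw(g)=\langle w,\Theta^g\rangle.$$
As $m$ varies, $\hat\Theta$ stays bounded in $C_c^\infty$, so $\Theta$ stays bounded in the Schwartz class. By Plancherel's theorem and $d\ell\delta\omega=1$, the operator $V^*V$ is the Fourier multiplier $a(\delta|\xi|)^2$. In particular, $\|V\|\le1$.

A random $r\in L^2(X)$ is *$R$-tame* if $r=\sum_kr_k$, where each $r_k$ is supported in $B_R(g_k)$, has norm at most $R$ and vanishes outside $\Omega$. The $r_k$ may depend on the contours in any way. A sum of an $R$-tame and an $R'$-tame function is $(R+R')$-tame.

**Lemma 8.**

*(a) For all $R_0$ and $R'$ there is an $R$ such that $V^*f\in\mathcal P_R$ whenever $\|f\|\le1$ and $f$ is supported in a box $B_{R'}(g)$.*

*(b) For every $\varepsilon>0$ there are $R_0$, $\tau$ and $R$ such that $\|x-V^*Vx\|_*\le\varepsilon$, and $\|Vx-r\|_*\le\varepsilon$ for some $R$-tame $r$.*

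*Proof.* Let $g'$ have position $u'$ and relative angle $\varphi\in[-\pi/2,\pi/2]$ in the rescaled coordinates of $g$. In these coordinates, $\Theta^{g'}$ has the profile
$$u\mapsto\Theta\big(M_\varphi(u-u')\big),\qquad M_\varphi=\begin{pmatrix}\cos\varphi&\omega\sin\varphi\\-\omega^{-1}\sin\varphi&\cos\varphi\end{pmatrix}.$$
The Fourier transform of this profile is supported on the points $\pm t(-\omega^{-1}\sin\varphi',\cos\varphi')$ with $1/(2R_0)\le t\le2R_0$ and $|\varphi'-\varphi|\le\omega$.

(a) For $g'\in B_{R'}(g)$, these profiles satisfy the conditions of Definition 1 uniformly. The claim follows from $V^*f=\int_Xf(g')\,\Theta^{g'}$ and $\int_X|f|\le(8R'^3)^{1/2}$.

(b) We have $x=\delta\operatorname{div}v$, where $v$ is defined like $x$ with $e^\perp\psi$ in place of $\langle e^\perp,\nabla\psi\rangle$. The proof of (5) bounds $\|v\|_*$ and $\|\delta\nabla x\|_*$. These bounds control the low and the high frequencies of $x$, and give $\|x-V^*Vx\|_*\le C/R_0$.

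Next we claim that for fixed $\Phi\in C_c^\infty$,
$$|V\Phi^g(g')|\le C\rho^{-3}\quad\text{whenever }g'\notin B_\rho(g),\tag6$$
with $C$ independent of $\rho$. We may assume that $\rho$ is large. If $|\varphi|\ge\sqrt\rho\,\omega$, the Fourier support above lies in $|\xi_1|\ge c\sqrt\rho$, where $\hat\Phi$ decays rapidly. Otherwise $|u'|\ge\rho$ and $\|M_\varphi^{-1}\|\le2+\sqrt\rho$. Then $|M_\varphi(u-u')|\ge c\sqrt\rho$ on the support of $\Phi$, and the rapid decay of $\Theta$ proves (6).

Apply Lemma 7 with $A=1$ and accuracy $\varepsilon/2$, and let $r_k$ be the restriction of $V\Phi_k^{\bar g_k}$ to $B_{\rho_0}(\bar g_k)$. Then $r=\sum_kr_k$ is tame. The shells $B_{2\rho}(\bar g_k)\setminus B_\rho(\bar g_k)$ have measure at most $C\rho^3$, and overlap at most $C\rho$ by Lemma 6(b). By (6), the omitted parts on these shells sum to a function of norm at most $C\sqrt m/\rho$. Sum over $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ and take $\rho_0$ large. ∎

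### Correlations with Tame Functions

Fix $R$. For deterministic $f\in L^2(X)$, put
$$Z_f=\sum_{g_k\text{ live}}\|f\,1_{B_R(g_k)}\|.$$
Every $R$-tame $r$ satisfies $\int|r||f|\le RZ_f$. The next lemma shows that tame functions correlate neither with diffuse functions nor with subspaces of small dimension.

**Lemma 9.**

*(a) Suppose that $\|f\|\le1$ and $\|f1_{B_R(g)}\|\le\eta\le1$ for all $g$. Then for all integers $s\ge q$,*
$$(\mathbb EZ_f^s)^{1/s}\le Cs\,p^{1/s}\eta^{1/q}.$$

*(b) If $P$ is a deterministic orthogonal projection in $L^2(X)$ of rank at most $d/\Lambda$ and $r$ is $R$-tame, then $\|Pr\|_*^2\le C\Lambda^{-1/2}$.*

*The constants do not depend on $s$, $\eta$ or $\Lambda$.*

*Proof.* For a tile $\Delta$, let $\Delta^+=\bigcup_{g\in\Delta}B_R(g)$. These sets have bounded overlap.

(a) Let $b_\Delta=\sup_{g\in\Delta}\|f1_{B_R(g)}\|$, so that $\sum_\Delta b_\Delta^2\le C$. For $b\in\{\eta,\eta/2,\eta/4,\dots\}$, at most $Cb^{-2}$ tiles satisfy $b/2<b_\Delta\le b$. Let $N_b$ be the number of live poses in these tiles.

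Lemma 6(a) gives $\mathbb EN_b\le Cpb^{-2}$. By Lemma 6(c), the expected number of such poses from index $k$ onwards, given $\mathcal F_k$, is at most
$$1+\sum_{J=1,2,4,\dots}\min\big(J,\ Cb^{-2}J^{-1-H}\big)\le Cb^{-2/(2+H)}.$$
Expand $N_b^s$, order the $s$ indices and condition successively. This yields
$$\mathbb E(bN_b)^s\le s!\,C^sp\,b^{\,s-2-2(s-1)/(2+H)}\le s!\,C^sp\,b^{s/q}.$$
For the last step, the exponent equals $(s-1)H/(2+H)-1$, and $H/(2+H)\ge2/(q-1)$. Now use $Z_f\le\sum_bbN_b$ and Minkowski's inequality.

(b) Let $M(\Delta,\Delta')$ be the Hilbert–Schmidt norm of $1_{\Delta^+}P1_{\Delta'^+}$, and let $M(\Delta)^2=\sum_{\Delta'}M(\Delta,\Delta')^2$. Then $\sum_\Delta M(\Delta)^2\le Cd/\Lambda$. If $\Delta_k$ is the tile of $g_k$, then
$$\|Pr\|^2\le2R^2\sum_{k\le j,\ g_j\text{ live}}M(\Delta_k,\Delta_j).$$

Given $\mathcal F_k$, consider the expected numbers of live visits to the individual tiles during $[k+J,k+2J)$. They sum to at most $J$, and each is at most $CJ^{-1-H}$. Their Euclidean norm is thus at most $CJ^{-H/2}$, which is summable over dyadic $J$. By the Cauchy–Schwarz inequality, the sum over $j$ has conditional mean at most $CM(\Delta_k)$. Finally, $\mathbb EM(\Delta_k)^2\le C/\Lambda$ by Lemma 6(a). ∎

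We also need Hölder's inequality on the product of the probability space with $\{1,\dots,n\}$. For $s\ge2$ and random $Z_i\ge0$, it gives
$$\frac1m\,\mathbb E\sum_i|h_i|Z_i\le L^{1-2/s}\,Q^{1/s}\Big(\frac1{np}\sum_i\mathbb EZ_i^s\Big)^{1/s}.\tag7$$

### Proof of Proposition 2

(a) Apply Lemma 7. As atoms, take the normalized functions $\Phi^{\bar g}$, where $\Phi\in\mathcal G$ and $\bar g$ represents one of the $O(d)$ tiles that the contours can reach. The resulting code has $L\le CN/\sqrt A$, which is small for large $A$. By Lemma 6(b), its coefficients are bounded, so $U$ and $Q$ are bounded.

(b) The hypothesis gives $\|Wh\|_*\le C$ and $\langle x,Wh\rangle_*\ge c_0/2$. Lemma 8(b) provides a tame $r$ such that $V^*r$ is close to $x$, and hence $\langle r,VWh\rangle_*\ge c_0/4$. Apply (7) and Lemma 9(a) to $f=Vw_i$ with $\eta=1$. We obtain
$$L^{1-2/s}Q^{1/s}\ge c/s\quad\text{for all integers }s\ge q.$$
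The choices $s=q$ and $s=\max(q,\lceil\log(2+Q)\rceil)$ give the two claims. ∎

### Proof of the Splitting Theorem

We begin with one round of cutting.

**Lemma 10.** *For all $\tau$, $K$, $\Lambda$ and $R$ there is an $R_1$ with the following property. Let $f_1,\dots,f_n\in L^2(X)$ have norm at most one and satisfy*
$$\Big\|\sum_ia_if_i\Big\|^2\le\frac{\Lambda n}d\|a\|_2^2\quad\text{for all }a\in\mathbb R^n.\tag8$$
*Let $h$ be a code with $L,Q\le K$, let $\sum_{i\in I}L_i\le1/R_1$, and let $r$ be $R$-tame. Then there are a deterministic tiling, each of whose cells lies in a box of radius $R_1$, and random sets $\Gamma_i$ such that:*

*(a) Each $\Gamma_i$ takes finitely many values, which are cells or $\emptyset$, and $\Gamma_i=\emptyset$ for $i\in I$.*

*(b) The function $y=\sum_ih_if_i1_{\Gamma_i}$ is $R_1$-tame, and $\|y\|_*^2\le\Lambda K$.*

*(c) $|\langle r,\ y-\sum_ih_if_i\rangle_*|\le1$.*

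*Proof.* The parameters are chosen in the order $\eta$, $\rho$, $A$, $M$, $R_1$.

*Lobes.* For each $i$, take a maximal family of disjoint boxes $B_R(g)$ with $\|f_i1_{B_R(g)}\|>\eta$. It has at most $\eta^{-2}$ members. Enlarge them to a radius $R'$, depending only on $R$, so that each contains every box of radius $R$ that met it. Call the enlarged boxes the *lobes* of $f_i$. Let $\bar f_i$ be the restriction of $f_i$ to the complement of its lobes. By maximality, $\|\bar f_i1_{B_R(g)}\|\le\eta$ for all $g$.

A lobe is *hit* if $\Omega$ occurs and the lobe meets some $B_R(g_k)$. Take an $A$-tiling with random shifts. If $i\notin I$, some lobe of $f_i$ is hit, and one cell contains all its hit lobes, let $\Gamma_i$ be that cell. Otherwise let $\Gamma_i=\emptyset$.

*Conflicts.* Let $E_i$ be the event that two hit lobes of $f_i$, possibly equal, do not lie in a common cell. Consider one of the at most $\eta^{-4}$ pairs of lobes, with centers $g$ and $g'$.

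If $g'\notin B_\rho(g)$ and $\rho$ is large, then both are hit with probability at most $\eta^5p$, by Lemma 6(d). If $g'\in B_\rho(g)$, both lie in a box whose radius $\rho'$ does not depend on $A$. The shifts cut this box with probability at most $C\rho'/A$. Independently, the first lobe is hit with probability at most $Cp$. For large $A$, the product is again at most $\eta^5p$.

We can therefore fix the shifts so that $\sum_i\mathbb P(E_i)\le\eta np$.

*Testing against $r$.* Let $i\notin I$. Outside $E_i$, the function $f_i-f_i1_{\Gamma_i}$ vanishes on the hit lobes, while $r$ vanishes on the other lobes. Consequently, in all cases,
$$|\langle r,\ f_i-f_i1_{\Gamma_i}\rangle|\le R\,\big(Z_{\bar f_i}+Z_{f_i}1_{E_i}\big).$$
Lemma 9(a) gives $\mathbb EZ_{\bar f_i}^q\le Cp\eta$ and $\mathbb EZ_{f_i}^{2q}\le Cp$. By the Cauchy–Schwarz inequality, $\sum_i\mathbb E\,Z_{f_i}^q1_{E_i}\le Cnp\sqrt\eta$.

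By (7) with $s=q$, the indices outside $I$ contribute at most $CK\eta^{1/(2q)}$ to the left side of (c). Here $C$ does not depend on $\eta$, $\rho$ or $A$, so this is at most $1/3$ for small $\eta$. By (7) for the code restricted to $I$, the remaining indices contribute at most $CR_1^{-(1-2/q)}K^{1/q}$. This is at most $1/3$ for large $R_1$.

*Norm.* The cells are disjoint and each index selects at most one of them. Thus (8) gives
$$\|y\|^2=\sum_\Gamma\Big\|1_\Gamma\sum_{i:\,\Gamma_i=\Gamma}h_if_i\Big\|^2\le\frac{\Lambda n}d\|h\|_2^2,$$
and so $\|y\|_*^2\le\Lambda K$.

*Tameness.* Finally, reset $\Gamma_i$ to $\emptyset$ whenever $\|y1_{\Gamma_i}\|>M$. This erases $y$ on those cells and does not increase its norm. By Lemma 6(b), we have $\|r1_\Gamma\|\le C_A$ for every cell. The reset therefore changes $\langle r,y\rangle_*$ by at most $C_A\Lambda K/M$, which is at most $1/3$ for large $M$. This proves (c).

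Every cell on which $y$ is nonzero meets some $B_R(g_k)$. Assign it to the first such $k$. Each $k$ receives at most eight cells, each carrying norm at most $M$. Hence $y$ is $R_1$-tame for large $R_1$. ∎

The bound on $\|y\|_*$ does not depend on $R$. This is what allows the lemma to be iterated.

*Proof of the Splitting Theorem.* Let $\varepsilon'=\min(\varepsilon,1)/5$. Choose $V$, $\tau$ and a tame $r$ by Lemma 8(b) with accuracy $\varepsilon'$.

*Removing large eigenvalues.* The operator $\sum_iVw_i\otimes Vw_i$ has trace at most $n$. Its spectral projection $P$ onto the eigenvalues above $\Lambda n/d$ therefore has rank at most $d/\Lambda$. By Lemma 9(b), we can fix $\Lambda$, independently of the dictionary, so that $\|Pr\|_*\le\varepsilon'$.

The functions $f_i=(1-P)Vw_i$ satisfy (8). With $y_0=\sum_ih_if_i$, we have $r-y_0=Pr+(1-P)(r-VWh)$. Hence
$$\mu:=\|r-y_0\|_*\le\sqrt D+2\varepsilon'.$$

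*Averaging.* Fix a constant $C_1$ with $C_1^2\ge2+(\|r\|_*+\sqrt{\Lambda K})^2$, and an integer $J\ge(C_1/\varepsilon')^2$. Put $S_0=0$. For $j=1,\dots,J$, apply Lemma 10 with the tame test function $S_{j-1}$. Call the result $y_j$, and put $S_j=S_{j-1}+r-y_j$.

The constants $R_1$ of these $J$ rounds do not depend on $m$ or on the pair. Let $R'$ be their maximum, and take $R\ge R'$ large enough for Lemma 8(a). The hypothesis on $I$ then holds in every round.

By Lemma 10(c), we have $\langle S_{j-1},r-y_j\rangle_*\le\mu\|S_{j-1}\|_*+1$. With Lemma 10(b), this gives
$$\|S_j\|_*^2\le\big(\|S_{j-1}\|_*+\mu\big)^2+C_1^2.$$
By induction, $\|S_j\|_*\le j\mu+C_1\sqrt j$. The average $\bar y=(y_1+\dots+y_J)/J$ thus satisfies $\|r-\bar y\|_*\le\mu+\varepsilon'$, and
$$\|x-V^*\bar y\|_*\le\|x-V^*Vx\|_*+\|Vx-r\|_*+\|r-\bar y\|_*\le\sqrt D+\varepsilon.$$

*Costs.* The function $V^*\bar y$ is a combination of the vectors $V^*(f_i1_\Gamma)$, with one vector for each round, each $i\notin I$ and each cell that $i$ can select in that round. The coefficient is $h_i/J$ if the cell is selected, and zero otherwise.

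The squared norms of these vectors sum to at most $J(n-|I|)$, and the squared coefficients sum to at most $\|h\|_2^2/J$. Lemma 3(a) therefore yields a pair with the claimed error and load. Its activity satisfies
$$L'\le\sum_iL_i\,\sup_g\|f_i1_{B_{R'}(g)}\|.\tag9$$

Let $B$ be a box of radius $R'$. By Lemma 8(a), we have $\|1_BVw_i\|=\langle w_i,v\rangle$ for some $v\in\mathcal P_R$ with $\|v\|\le1$. Since $\|w_i-v\|^2\le2-2\langle w_i,v\rangle$, it follows that
$$\|1_BVw_i\|\le1-\tfrac12\operatorname{dist}(w_i,\mathcal P_R)^2.$$
Moreover, $f_i=\frac12\big(Vw_i+(1-2P)Vw_i\big)$, and $1-2P$ is an isometry. Hence
$$\|f_i1_B\|\le\tfrac12\big(\|1_BVw_i\|+1\big)\le1-\tfrac14\operatorname{dist}(w_i,\mathcal P_R)^2.$$
Substituting this into (9) completes the proof. ∎
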